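# Nonconvex resource sharing with few active agents: asymptotically sharp bounds on the effect of random arrivals

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fixed amounts of $p$ resources are shared at minimum cost among $m$ independent and identically distributed agents, each of which may stay idle. For linear programs, a binomial bound is known on the probability that one more agent changes the optimal allocation. We drop linearity, convexity, feasibility and uniqueness, and assume only that the optimal value can be achieved with at most $d$ active agents. This holds with $d=p$ for fixed-charge programs, and more generally for concave programs over nonnegative variables that are bounded below. We prove that a new agent lowers the cost with probability at most $\varepsilon$, with confidence at least $1-e(1-\varepsilon/d)^{m-d}$. Fixed-charge programs violate the binomial bound for every $p\ge2$. They also show that the new bound is asymptotically exact, including the factor $e$, when $d\to\infty$, $\varepsilon\to0$ and $m\varepsilon/d$ tends to a finite limit of at least one. Finally, if a profitable newcomer needs at most $r-1$ idle partners, with $r\le d$, then order $(d+r\ln(1/\beta))/\varepsilon$ agents suffice for confidence $1-\beta$. This order is optimal for $\varepsilon,\beta<1/2$.

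## I. INTRODUCTION

Power procurement, electric vehicle charging and freight allocation all involve dividing limited resources among heterogeneous agents. As the pool grows, it becomes less likely that a further agent has anything to add. Quantifying this saturation tells an operator when to stop recruiting, and tells a prospective participant how likely it is to obtain a share.

Falsone, Margellos, Garatti and Prandini [1] studied this question for linear programs with $p$ budget constraints and $m$ independent and identically distributed (i.i.d.) agents. Let $V_m$ be the probability, given these agents, that a new one changes the solution. Assuming feasibility and uniqueness, they applied the scenario theory of [2] to the dual program and obtained

$$
\mathbb P^m\{V_m>\varepsilon\}\le\sum_{k=0}^{p-1}\binom mk\varepsilon^k(1-\varepsilon)^{m-k}. \tag{1}
$$

Thus $V_m\le\varepsilon$ with confidence $1-\beta$ whenever

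$$
m\ge\frac e{e-1}\,\frac{p-1+\ln(1/\beta)}{\varepsilon}. \tag{2}
$$

The later work [3] allows upper limits on the variables and gives a posteriori bounds, still for linear programs.

Connection fees, volume discounts and indivisible requests destroy linearity. A newcomer may then be profitable only in combination with agents that are currently idle, so its effect cannot be read from the current solution. This places the problem outside the available extensions of scenario theory. The nonconvex theory of [4] and the sharp bounds of [5] need a *locality* property, by which the samples that determine the solution also determine whether a new sample changes it. The compression bound of [6], shown to be tight in [7], does not need locality. However, it concerns a new sample added to the compressed set alone, that is, after the idle agents have been dismissed.

Without locality, the sampling lemma of Gärtner and Welzl [8] still gives $\mathbb E V_m\le d/(m+1)$ when at most $d$ agents are active. By Markov's inequality, about $d/(\varepsilon\beta)$ agents then suffice. The closest exponential estimate we know is the satisfiability coding lemma of Paturi, Pudlák and Zane [9], see also [10]. It bounds the number of pivotal variables of a fixed Boolean formula of width $d$, with a tail exponent proportional to $1/d$. In our problem the threshold that a newcomer must beat is not fixed, since it is the optimal value of the sample itself.

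This paper extends the capacity theorem of [1] to nonconvex agents.

1. If the optimal value can be achieved with at most $d$ active agents, then $d+\frac d\varepsilon\big(1+\ln\frac1\beta\big)$ i.i.d. agents suffice (Theorem 1).
2. For fixed-charge programs, where $d=p$, the product $p\ln(1/\beta)$ is unavoidable. As $p\to\infty$ and $\varepsilon\to0$, both constants in $\frac p\varepsilon\big(1+\ln\frac1\beta\big)$ are optimal (Theorem 2 and Corollary 1).
3. If a profitable newcomer needs at most $r-1$ idle partners, order $(d+r\ln(1/\beta))/\varepsilon$ agents suffice (Theorem 3). Nondegenerate linear programs have $r=1$, which recovers the rate in (2).

Bound (1) is attained by some linear programs [2], and we do not lower it on that class. The improvement is a guarantee, with the optimal rate, for a much larger class on which (1) is false.

Section II formulates the problem and Section III collects the preliminary results. The capacity theorems are proved in Section IV and evaluated numerically in Section V. Section VI closes with open questions.

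## II. PROBLEM STATEMENT

An agent is a tuple $\delta_i=(X_i,f_i,A_i)$. Here $X_i\subseteq\mathbb R^{n_i}$ is a set containing $0$, the cost $f_i:X_i\to\mathbb R$ satisfies $f_i(0)=0$, and $A_i\in\mathbb R^{p\times n_i}$. Given $b\in\mathbb R^p$ and a finite list $S$ of agents, let

$$
\begin{aligned}
J(S)=\inf_{\{x_i\in X_i\}_{i\in S}}\quad&\sum_{i\in S}f_i(x_i)\\
\text{subject to:}\quad&\sum_{i\in S}A_ix_i=b,
\end{aligned}\tag{3}
$$

with $J(S)=+\infty$ if the program is infeasible. Agent $i$ is *active* if $x_i\ne0$, and *idle* otherwise. The setting of [1] has $X_i=\mathbb R^{n_i}_+$ and linear $f_i$.

We write $B\subseteq S$ for a sublist, counting repeated agents separately, and $S+\delta$ for the list with $\delta$ appended. Since agents may stay idle,

$$
B\subseteq S\quad\Longrightarrow\quad J(S)\le J(B). \tag{4}
$$

Agents are drawn independently from an unknown probability space $(\Delta,\mathcal D,\mathbb P)$, and $J$ is taken to be measurable for each list length. The incumbents form the list $T=(\delta_1,\dots,\delta_m)$. Define

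$$
V(S)=\mathbb P\{\delta:\ J(S+\delta)<J(S)\},\qquad V_m=V(T).
$$

If $x^\star$ is optimal for $T$, then $(x^\star,0)$ is optimal for $T+\delta$ exactly when $J(T+\delta)=J(T)$. With unique minimizers, $1-V_m$ is therefore the probability studied in [1]. Our main result needs the following condition.

*Assumption 1:* There is an integer $d\ge1$ such that $\mathbb P^{m+1}$-almost every list $S$ of $m+1$ agents has a sublist $B$ with $|B|\le d$ and $J(B)=J(S)$. $\square$

The number of agents active in the observed solution cannot replace $d$. To see this, let $p=1$ and $b=m+1$. Let all agents have $X_i=\{0,1,m+1\}$, $A_i=1$, $f_i(1)=0$ and $f_i(m+1)=1$. Exactly one of the $m$ incumbents is active, yet $V_m=1$.

## III. SPARSITY AND RANKING RESULTS

### A. Programs with few active agents

The following facts are standard. We record them to show the scope of Assumption 1.

*Proposition 1:* Suppose that $J>-\infty$ almost surely on lists of $m+1$ agents. Assumption 1 holds in each of these cases.

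i) Every $X_i$ is $\mathbb R_+^{n_i}$ and every $f_i$ is concave. Here $d=p$.

ii) Every $X_i$ is $\mathbb Z_+^{n_i}$, the costs are linear, all data are integer, and the entries of every $A_i$ are at most $a\ge1$ in absolute value. Here $d=\lfloor2p\log_2(2a\sqrt p)\rfloor$.

iii) Every feasible point has at most $d$ active agents. $\square$

*Proof:* If $S$ is infeasible, take $B$ empty. Otherwise, it suffices to replace each feasible point by one that costs no more and has at most $d$ active agents, because there are only finitely many sublists. Case iii) is then immediate.

For i), stack the variables, costs and matrices into $x$, $f$ and $A$. If a feasible $x$ has more than $p$ positive entries, some $z\ne0$ supported on these entries satisfies $Az=0$. The set $\{t:x+tz\ge0\}$ is a compact interval or a closed half-line. On this set $t\mapsto f(x+tz)$ is concave and bounded below, so it is minimized at a finite endpoint, where the support is smaller. Repeating this step leaves at most $p$ positive entries.

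For ii), the infimum is attained because the cost is integer valued. By [11], an integer program $\min\{c^\top x:Ax=b,\ x\in\mathbb Z^n_+\}$ with integer data and $p$ rows that has an optimal solution has one with at most $2p\log_2(2\sqrt p\max_{j,k}|A_{jk}|)$ nonzero entries. ∎

Case i) includes *fixed-charge programs*, in which $X_i=\mathbb R_+^{n_i}$ and

$$
f_i(x)=\sum_j\big(\phi_{ij}\mathbf 1\{x_j>0\}+c_{ij}x_j\big),\qquad \phi_{ij},c_{ij}\ge0 .
$$

Case iii) includes arbitrary costs and local constraints, provided that every active agent takes at least a fraction $1/d$ of some given resource $k$ with $b_k>0$.

### B. A ranking without ties

Attach to every agent an independent mark $\xi$, uniform on $[0,1]$. We keep the symbols $\delta$ and $\mathbb P$ for a marked agent and its law. The symbols $\Pr$ and $\mathbb E$ refer to all the randomness involved. Define

$$
K(S)=\min_{B\subseteq S,\ |B|\le d}\Big(J(B),\ \sum_{i\in B}\xi_i\Big),
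$$

where pairs are ordered lexicographically. Like $J$, the function $K$ cannot increase when agents are added. Set

$$
G_S(u)=\mathbb P\{\delta:K(S+\delta)<u\},\qquad W(S)=G_S(K(S)).
$$

*Proposition 2:*

i) Under Assumption 1, $V_m\le W(T)$ almost surely.

ii) Fix a list $S$, and let $v=W(S)$ and $Z=K(S+\delta)$ with $\delta\sim\mathbb P$. Restricted to the event $\{Z<K(S)\}$, the law of $G_S(Z)$ is Lebesgue measure on $[0,v]$. On the complementary event, which has probability $1-v$, we have $G_S(Z)=v$. $\square$

*Proof:* By (4), the first component of $K(T)$ is at least $J(T)$. By Assumption 1, the first component of $K(T+\delta)$ equals $J(T+\delta)$ almost surely. Hence $J(T+\delta)<J(T)$ almost surely implies $K(T+\delta)<K(T)$, and i) follows from Fubini's theorem.

For ii), if $Z<K(S)$, the minimizing sublist contains the new agent. The second component of $Z$ is then the new mark plus one of finitely many numbers determined by $S$. Thus $\Pr\{Z=u\}=0$ for every $u<K(S)$.

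Let $Z_0,\dots,Z_k$ be independent copies of $Z$. Those below $K(S)$ are almost surely distinct, so symmetry gives

$$
\mathbb E\big[G_S(Z)^k\,\mathbf 1\{Z<K(S)\}\big]
=\Pr\{Z_1,\dots,Z_k<Z_0<K(S)\}=\frac{v^{k+1}}{k+1}
$$

for all $k\ge0$. These are the moments of Lebesgue measure on $[0,v]$, and a finite measure on $[0,1]$ is determined by its moments. On the complementary event $Z=K(S)$, so $G_S(Z)=v$. ∎

### C. A mean excess inequality

The next proposition is the key step. It refines the leave-one-out counting of [8], which controls the mean of $W(T)$, so as to control the mean excess over every level.

*Proposition 3:* Let $m>d$ and $W=W(T)$. For every $y\in[0,1]$,

$$
(m-d+1)\,\mathbb E(W-y)_+\le(d-y)\Pr\{W>y\}. \tag{5}
$$

$\square$

*Proof:* Let $T_{-i}$ be $T$ without agent $i$, and put

$$
g_i=G_{T_{-i}}(K(T)),\qquad I=\{i:K(T)<K(T_{-i})\}.
$$

In words, $g_i$ is the probability that a replacement for agent $i$ would improve on $K(T)$. For every $T$,

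$$
|I|\le d,\qquad g_i\le W,\qquad\sum_{i=1}^mg_i\ge(m-d+1)W. \tag{6}
$$

The first inequality holds because $I$ is contained in any sublist attaining $K(T)$. The second holds because $K(T_{-i}+\delta)\ge K(T+\delta)$.

For the third, suppose that $K(T+\delta)<K(T)$. A sublist attaining $K(T+\delta)$ consists of $\delta$ and at most $d-1$ incumbents. For each of the other incumbents $i$, of which there are at least $m-d+1$, we have $K(T_{-i}+\delta)<K(T)$. Integrating over $\delta$ proves the inequality.

Now condition on $T_{-i}$ and write $v=W(T_{-i})$. Since $K(T)=K(T_{-i}+\delta_i)$, Proposition 2 ii) gives

$$
\Pr\{i\in I,\ g_i>y\mid T_{-i}\}=(v-y)_+
$$

and

$$
\begin{aligned}
\mathbb E[(g_i-y)_+\mid T_{-i}]
&=\int_0^v(t-y)_+\,dt+(1-v)(v-y)_+\\
&=\Big(1-\frac{v+y}2\Big)(v-y)_+\le(1-y)(v-y)_+ .
\end{aligned}
$$

Take expectations, sum over $i$, and use the first two inequalities in (6). This yields

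$$
\mathbb E\sum_{i=1}^m(g_i-y)_+\le(1-y)\sum_{i=1}^m\Pr\{i\in I,\ W>y\}\le d(1-y)\Pr\{W>y\}. \tag{7}
$$

On the other hand, the third inequality in (6) gives

$$
\begin{aligned}
\sum_{i=1}^m(g_i-y)_+&\ge\mathbf 1\{W>y\}\big((m-d+1)W-my\big)\\
&=(m-d+1)(W-y)_+-(d-1)y\,\mathbf 1\{W>y\}.
\end{aligned}
$$

Combining this with (7) proves (5), since $d(1-y)+(d-1)y=d-y$. ∎

## IV. PROBABILISTIC AGENT CAPACITY WITHOUT CONVEXITY

### A. Effect of a new agent

Turning a bound on the mean excess into a tail bound is a classical device of reliability theory [12]. Applied to (5), it gives our main result.

*Theorem 1:* Let Assumption 1 hold and $m>d$. For every $\varepsilon\in(0,1)$,

$$
\mathbb P^m\{V_m>\varepsilon\}\le e\Big(1-\frac\varepsilon d\Big)^{m-d}. \tag{8}
$$

In particular, for $\beta\in(0,1)$, we have $V_m\le\varepsilon$ with confidence at least $1-\beta$ whenever

$$
m\ge d+\frac d\varepsilon\Big(1+\ln\frac1\beta\Big). \tag{9}
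$$

$\square$

*Proof:* Write $n=m-d$, $W=W(T)$ and $\pi(y)=\mathbb E(W-y)_+$. The function $\pi$ is Lipschitz, and $\pi'(y)=-\Pr\{W>y\}$ almost everywhere. Inequality (5) becomes

$$
(d-y)\pi'(y)+(n+1)\pi(y)\le0,
$$

so $\pi(y)(d-y)^{-(n+1)}$ is nonincreasing on $[0,1)$. At $y=0$, (5) gives $\pi(0)\le d/(n+1)$. Therefore

$$
\pi(y)\le\frac d{n+1}\Big(1-\frac yd\Big)^{n+1},\qquad0\le y<1. \tag{10}
$$

If $\varepsilon<d/(n+1)$, the right-hand side of (8) is at least $e(1+1/n)^{-n}\ge1$, and the claim is trivial.

Otherwise, $y=\varepsilon-(d-\varepsilon)/n$ lies in $[0,\varepsilon)$ and satisfies $1-y/d=(1+1/n)(1-\varepsilon/d)$. Proposition 2 i), Markov's inequality and (10) give

$$
\mathbb P^m\{V_m>\varepsilon\}\le\Pr\{W>\varepsilon\}\le\frac{\pi(y)}{\varepsilon-y}
\le\Big(1+\frac1n\Big)^n\Big(1-\frac\varepsilon d\Big)^n .
$$

This proves (8). Condition (9) follows from $1-t\le e^{-t}$. ∎

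The proof uses only the monotonicity (4), Assumption 1 and the invariance of $J$ under reordering. It applies to any measurable function of a sample with these three properties.

### B. Sharpness for fixed-charge programs

Let $\Psi(m,p,\varepsilon)$ be the supremum of $\mathbb P^m\{V_m>\varepsilon\}$ over all fixed-charge programs with $p$ resources and all agent distributions. Theorem 1 bounds $\Psi$ with $d=p$. To bound it from below, we first show that fixed charges can encode an arbitrary ranking of the groups of $p$ agents.

*Proposition 4:* Let $N\ge p$, and assign a weight $w(E)\in[0,1]$ to each $p$-element set $E\subseteq\{1,\dots,N\}$. There are fixed-charge agents of types $1,\dots,N$, a vector $b\in\mathbb R^p$ and constants $C$ and $\gamma>0$ with the following property. If the set $\Theta(S)$ of types present in $S$ has at least $p$ elements, then

$$
J(S)=C+\gamma\min_{E\subseteq\Theta(S),\ |E|=p}w(E). \tag{11}
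$$

$\square$

*Proof:* Let $t_\tau$ be the $\tau$-th prime, let $u_1,\dots,u_p$ be the unit vectors, and take $b=u_1$. The function $h(z)=z-1-\ln z$ vanishes at $1$ and is positive elsewhere on $(0,\infty)$. Choose $\gamma>0$ such that $h(s'/s)\ge\gamma$ whenever $s\ne s'$ are products of $p-1$ of the primes $t_1,\dots,t_N$, with repetitions allowed.

The variables of an agent of type $\tau$ are arranged in $p$ stages.

- Each stage $k<p$ has one variable. Its column is $u_k-t_\tau u_{k+1}$, its fixed charge is $\ln(t_N/t_\tau)$, and its unit cost is zero.
- Stage $p$ has one variable for each $p$-element set $E\ni\tau$. With $s=\prod_{\sigma\in E\setminus\{\tau\}}t_\sigma$, its column is $u_p$, its fixed charge is $\ln s+\gamma w(E)$, and its unit cost is $1/s$.

The first budget constraint forces a positive variable at stage $1$. Constraint $k+1$ forces one at stage $k+1$ whenever there is one at stage $k$. By the proof of Proposition 1 i), we may restrict attention to points with at most $p$ positive entries, hence with exactly one per stage.

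Let the owners of these entries have types $\tau_1,\dots,\tau_p$, and let $E$ and $s$ belong to the variable used at stage $p$. The constraints make that variable equal to $s'=t_{\tau_1}\cdots t_{\tau_{p-1}}$. The total cost is

$$
(p-1)\ln t_N-\ln s'+\ln s+\gamma w(E)+\frac{s'}s=C+h(s'/s)+\gamma w(E),
$$

where $C=1+(p-1)\ln t_N$.

If $s'\ne s$, this cost is at least $C+\gamma$, and so at least the right-hand side of (11). By unique factorization, $s'=s$ holds exactly when $\tau_1,\dots,\tau_{p-1}$ enumerate $E\setminus\{\tau_p\}$. Such a choice is available exactly when $E\subseteq\Theta(S)$, and it costs $C+\gamma w(E)$. ∎

*Theorem 2:* For all $m\ge p\ge1$, $\varepsilon\in(0,1)$ and $\eta\in[0,\varepsilon]$,

$$
\Psi(m,p,\varepsilon)\ge\Big(\frac{1-\varepsilon}{1-\eta}\Big)^{(m-p+1)/p}\ \sum_{k=0}^{p-1}\binom mk\eta^k(1-\eta)^{m-k}, \tag{12}
$$

with the convention $0^0=1$. $\square$

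*Proof:* Fix $0<\kappa<(1-\varepsilon)/(1-\eta)$, and define $q\in(0,1)$ by $(1-q)^{\binom m{p-1}}=\kappa$. For large $N$, form a random family $\mathcal H$ that includes each $p$-element subset of $\{1,\dots,N\}$ independently with probability $q$. Apply Proposition 4 with

$$
w(E)=0\ \text{ if }E\in\mathcal H,\qquad w(E)=\frac{\max E}N\ \text{ otherwise}.
$$

Draw the types of the agents uniformly and independently of $\mathcal H$.

Let $\mathcal A$ be the event that the $m$ incumbent types are distinct, at most $p-1$ of them lie in $[1,\eta N]$, and $\Theta(T)$ contains no member of $\mathcal H$. Since $(1-q)^{\binom mp}=\kappa^{(m-p+1)/p}$,

$$
\lim_{N\to\infty}\Pr(\mathcal A)=\kappa^{(m-p+1)/p}\sum_{k=0}^{p-1}\binom mk\eta^k(1-\eta)^{m-k}. \tag{13}
$$

On $\mathcal A$, the minimum in (11) equals $\tau_{(p)}/N$, where $\tau_{(p)}>\eta N$ is the $p$-th smallest incumbent type. A newcomer of type $\sigma\notin\Theta(T)$ therefore lowers the cost if $\sigma\le\eta N$. It also lowers the cost if $\sigma$ and $p-1$ incumbent types form a member of $\mathcal H$.

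Given $T$ and $\mathcal A$, the second condition fails with probability $\kappa$, independently for different $\sigma\notin\Theta(T)$. Indeed, these events involve disjoint families of sets, and none of the sets is contained in $\Theta(T)$. Hence

$$
1-V_m\le\frac{m+Y}N,
$$

where $Y$ is conditionally binomial, with at most $(1-\eta)N+1$ trials and success probability $\kappa$. Since $(1-\eta)\kappa<1-\varepsilon$, Chebyshev's inequality gives $\Pr\{V_m>\varepsilon\mid\mathcal A\}\to1$.

For every realization of $\mathcal H$ we have $\mathbb P^m\{V_m>\varepsilon\}\le\Psi(m,p,\varepsilon)$. Averaging over $\mathcal H$ and letting $N\to\infty$ shows that $\Psi(m,p,\varepsilon)$ is at least the right-hand side of (13). Letting $\kappa$ increase to $(1-\varepsilon)/(1-\eta)$ proves (12). ∎

The choice $\eta=\varepsilon$ in (12) gives the binomial sum in (1). The choice $\eta=0$ gives $(1-\varepsilon)^{(m-p+1)/p}$, which exceeds that sum for every $p\ge2$ once $m$ is large. Thus (1) is false for fixed-charge programs. An intermediate choice of $\eta$ matches Theorem 1.

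*Corollary 1:*

i) If $m\ge p$ and $\Psi(m,p,\varepsilon)\le\beta$, then

$$
m\ge p-1+\frac{p\ln(1/\beta)}{-\ln(1-\varepsilon)}. \tag{14}
$$

ii) If $p\to\infty$, $\varepsilon\to0$ and $m\varepsilon/p\to x\in(0,\infty)$, then

$$
\Psi(m,p,\varepsilon)\to\min\{1,e^{1-x}\}.
$$

$\square$

*Proof:* Part i) is (12) with $\eta=0$.

For ii), Theorem 1 gives $\Psi\le\exp(1-m\varepsilon/p+\varepsilon)$, which yields the upper limit. For the lower limit, fix $0<z<\min\{1,x\}$ and take $\eta=zp/m$, which is eventually below $\varepsilon$. The sum in (12) is the probability that a binomial variable with mean $zp$ is less than $p$. It tends to one by Chebyshev's inequality. Since $p/m\to0$, the logarithm of the first factor in (12) satisfies

$$
-\frac{m-p+1}p\,(\varepsilon-\eta)(1+o(1))\longrightarrow z-x .
$$

Letting $z$ increase to $\min\{1,x\}$ gives the claim. ∎

In particular, neither the factor $e$ nor the divisor $d$ in (8) can be reduced by a constant factor uniformly over the class.

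### C. Between linear and nonconvex programs

Condition (2) involves the sum $p+\ln(1/\beta)$, whereas (14) involves the product. The difference is governed by the number of idle partners that a newcomer needs.

*Assumption 2:* There are integers $1\le r\le d$ such that almost every $T$ has a sublist $B$, with $|B|\le d$ and $J(B)=J(T)$, that has the following property. For almost every $\delta$ with $J(T+\delta)<J(T)$, some $R\subseteq T\setminus B$ with $|R|\le r-1$ satisfies $J((B\cup R)+\delta)<J(T)$. $\square$

Three classes illustrate this condition.

- Fixed-charge programs satisfy it with $d=r=p$. Apply the argument of Proposition 1 i) to both $T$ and $T+\delta$.
- Linear programs with a nondegenerate optimal basic solution satisfy it with $d=p$ and $r=1$. Let $B$ consist of the owners of the basic variables. By weak duality, a profitable newcomer has a variable with negative reduced cost. Raising that variable slightly, and adjusting only the basic variables, lowers the cost.
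- Suppose that the resources split into markets and each agent operates in one market. Let each market be either a linear program as above or a feasible fixed-charge program with at most $r\le p$ resources. Optimal values add across markets, so the condition holds with $d=p$ and this $r$.

The next proof adapts the random-order argument of [9].

*Theorem 3:* Let Assumption 2 hold and $n=m-d-r+1>0$. For every $\theta\in(0,1)$,

$$
\mathbb E\exp\big(\theta nV_m/r\big)\le(1-\theta)^{-d/r}. \tag{15}
$$

In particular, for $\varepsilon,\beta\in(0,1)$, we have $V_m\le\varepsilon$ with confidence at least $1-\beta$ whenever

$$
m\ge d+r-1+\frac e{e-1}\,\frac{d+r\ln(1/\beta)}\varepsilon. \tag{16}
$$

$\square$

*Proof:* Regard the marks as arrival times, and let $T_t$ consist of the incumbents with $\xi_i<t$. Set $s=(1-\theta)^{1/r}$ and

$$
L=\sum_{i:\ \xi_i\ge s}V(T_{\xi_i}),\qquad M=\mathbf 1\{J(T)=J(T_s)\}\,e^L .
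$$

By (4), $M$ is the product, over the agents with $\xi_i\ge s$, of the factors

$$
\mathbf 1\{J(T_{\xi_i}+\delta_i)=J(T_{\xi_i})\}\,e^{V(T_{\xi_i})}.
$$

Given all marks and the agents that arrived earlier, each factor has mean $(1-v)e^v\le1$, where $v=V(T_{\xi_i})$. Hence $\mathbb EM\le1$.

Now fix the incumbents, take $B$ from Assumption 2, and average over the marks only. Let $\mathcal E$ be the event that all marks in $B$ are below $s$. Its probability is at least $s^d$. On $\mathcal E$ we have $J(T_t)=J(T)$ for every $t\ge s$, so $M=e^L$.

For a profitable $\delta$, let $R(\delta)$ be the first sublist, in a fixed enumeration, that satisfies Assumption 2. At least $n$ incumbents $i$ lie outside $B\cup R(\delta)$. For each of them, given $\mathcal E$, the probability that $\xi_i\ge s$ and that all of $R(\delta)$ arrives before $i$ is

$$
\int_s^1t^{|R(\delta)|}\,dt\ge\frac{1-s^r}r=\frac\theta r .
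$$

When this happens, $J(T_{\xi_i}+\delta)<J(T)=J(T_{\xi_i})$, so $\delta$ contributes to $V(T_{\xi_i})$. Summing over $i$ and integrating over $\delta$ gives $\mathbb E[L\mid T,\mathcal E]\ge\theta nV_m/r$. By Jensen's inequality,

$$
\mathbb E[M\mid T]\ge s^d\exp(\theta nV_m/r).
$$

Taking expectations proves (15). Markov's inequality with $\theta=1-1/e$ gives (16). ∎

For $r=1$ and $d=p$, condition (16) differs from (2) only by the additive term $p+e/((e-1)\varepsilon)$.

The order in (16) is optimal for every $r\le d$. Let $\varepsilon,\beta<1/2$, and suppose that some $m\ge d$ guarantees confidence $1-\beta$ for all programs satisfying Assumption 2. Fixed-charge programs with $r$ resources satisfy that assumption, so (14) forces $m\ge r\ln(1/\beta)/(2\varepsilon)$.

So does the program that selects the $d$ cheapest agents, with $p=1$, $X_i=\{0,1\}$, $A_i=1$, $b=d$ and costs uniform on $[0,1]$. There $V_m$ is the $d$-th smallest cost, and Markov's inequality gives $\mathbb P^m\{V_m\le\varepsilon\}\le m\varepsilon/d$. This forces $m\ge d/(2\varepsilon)$. Together, the two examples require

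$$
m\ge\frac{d+r\ln(1/\beta)}{4\varepsilon}.
$$

### D. Interpretation in electric vehicle charging

Suppose that an aggregator must meet a power profile $b$ over $p$ time slots by contracting charging schedules from i.i.d. fleets. If schedules can be scaled freely and carry connection fees or volume discounts, the costs are concave and Theorem 1 applies with $d=p$. If fleets instead have power limits or on/off chargers, Proposition 1 iii) applies whenever a minimum contract size limits the number of contracts. In either case, (9) tells the aggregator how many offers to collect before a further offer is unlikely to be useful.

## V. NUMERICAL EVALUATION

The table evaluates the bounds for $\varepsilon=0.05$ and $\beta=10^{-6}$. Its entries are numbers of agents computed from the formulas, without simulation.

| Program class and bound | $p=3$ | $p=24$ |
|---|---:|---:|
| Linear, sufficient by (2) | 501 | 1,165 |
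| Fixed-charge, necessary in the worst case by (14) | 811 | 6,488 |
| Fixed-charge, sufficient by (9) | 892 | 7,136 |
| Fixed-charge, sufficient by [8] and Markov's inequality | $6\times10^7$ | $4.8\times10^8$ |

In both columns, (9) is within about 10% of the necessary number.

Using the linear certificate in the presence of fixed charges can be seriously misleading. For $p=24$ and $m=1165$, it promises a failure probability of at most $10^{-6}$. By Theorem 2 with $\eta=0$, the failure probability can exceed $0.08$.

## VI. CONCLUDING REMARKS

For i.i.d. agents, a bound on the number of active agents is enough to certify, with exponentially high confidence, that a newcomer is unlikely to lower the optimal cost. For fixed-charge programs with many resources and small $\varepsilon$, the required number of agents is asymptotically $\frac p\varepsilon\big(1+\ln\frac1\beta\big)$. The smaller requirement for linear programs reflects the fact that, at a nondegenerate optimum, a newcomer needs no idle partners.

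Two questions remain open here. The first is the exact value of $\Psi(m,p,\varepsilon)$ for fixed $p\ge2$, which we have only bracketed between (12) and (8). The second is whether the dependence on the coefficient size, obtained for integer programs from Proposition 1 ii) and Theorem 1, is optimal.
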